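# THE SHORTEST INTEGER PROGRAMMING FORMULATION OF ALMOST ALL COVERING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The constraints of a covering problem in $n$ zero-one variables have the form

$$\sum_{j\in R}P_j\ge 1,\qquad R\in\mathcal R. \tag{I}$$

Let $t$ be the least number of linear inequalities in the same variables having the same zero-one solutions as (I). It is shown that $t\sim\binom{n}{\lfloor n/2\rfloor}/n$ for almost all reduced systems (I), or equivalently for almost all monotone Boolean functions.

For fixed $d\ge2$, it is shown that $t$ is asymptotic to a Turán number for almost all systems with $d$ variables in each constraint, and also in the worst case. For $d=2$ the worst case is shown to be $n-\Theta(\sqrt{n\log n})$, which closes the gap in the bounds of Erdős, Ordman and Zalcstein up to a constant factor in the second term.

The lower bounds allow arbitrary real coefficients. A synthesis procedure attains the first formula with integer coefficients no larger than $3n$.

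## THE REDUCTION PROBLEM

For $S\subseteq\{1,\dots,n\}$ write $P(S)=\sum_{j\in S}P_j$. A *covering system* $\alpha$ consists of the inequalities $P(R)\ge1$, where $R$ runs through a family of sets called *rows*. The *length* of a row is its cardinality. The system is *reduced* if every row has length at least two and no row contains another.

Breuer [1] proposed shortening $\alpha$ before it is handed to an integer programming routine. He called a system with fewer inequalities and the same zero-one solutions a *proper replacement* (P.R.). He gave a lower bound on its size and two procedures for finding one, and remarked that a replacement of least size would be desirable. We ask how large that least size ordinarily is.

Let $t(\alpha)$ be the least number of real linear inequalities in $P_1,\dots,P_n$ with the same zero-one solutions as $\alpha$. This quantity has since been studied as the threshold number [2, 3] and as the dimension of a simple game [4]. Put $M_n=\binom n{\lfloor n/2\rfloor}$. The closest earlier results are the following.

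1. There are systems with $t\ge M_n/n$. See Zuev and Trishin [5], and Olsen, Kurz and Molinero [6]. The rows in these examples are pairwise far apart, so that no two can be combined. A typical system is quite different, and comparing the number of systems with the number of threshold functions gives it a lower bound only of order $M_n/n^2$.

2. Olsen [7] showed that the rows lying in a Hamming ball of radius one can be combined, and so bounded $t$ by the size of a covering code. Our synthesis starts from this idea, which by itself gives twice the correct value for a typical system.

3. For rows of length two, Erdős, Ordman and Zalcstein [8] proved $t<n-\sqrt n+1$ and gave examples with $t>n-O(\sqrt n\log n)$. Kim's Ramsey graphs [9] improve the examples to $n-O(\sqrt{n\log n})$.

We first state the results and give three elementary replacements. The lower bounds and the synthesis follow, and rows of length two are treated last.

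## A. PRINCIPAL RESULTS

**Definitions:**

1. A *$d$-set* is a $d$-element subset of $\{1,\dots,n\}$. We write $M=\binom nd$, and use $S+y$ and $S-x$ for adding and removing an element.

2. Throughout, $p$ is fixed with $0<p<1$, and $2\le d\le n-2$. The random family $\mathcal H$ contains each $d$-set independently with probability $p$. "With high probability" (w.h.p.) and "almost all" refer to $n\to\infty$.

3. The Turán number $T(n,d)$ is the least size of a family of $(d-1)$-sets such that every $d$-set contains one of them.

**Theorem 1:** For almost all reduced covering systems in $n$ variables,

$$t(\alpha)=(1+o(1))\frac{M_n}{n}=\left(\sqrt{2/\pi}+o(1)\right)\frac{2^n}{n^{3/2}}.$$

**Theorem 2:** Let $\alpha$ have the rows $\mathcal H$. Then w.h.p.

a) $(1-o(1))M/n\le t(\alpha)\le 13M/n$;

b) if $d/n\to1/2$, then $t(\alpha)=(1+o(1))M/n$;

c) if $d$ is fixed, then $t(\alpha)=(1+o(1))T(n,d)$.

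**Corollary 1:** For fixed $d\ge2$, the maximum of $t(\alpha)$ over systems in $n$ variables with rows of length at most $d$ is $(1+o(1))T(n,d)$.

By Mantel's theorem, rows of length three therefore require $(1/4+o(1))n^2$ inequalities, both typically and in the worst case. For rows of length four, the assertion that the answer is $(4/9+o(1))\binom n3$ is equivalent to the asymptotic form of Turán's tetrahedron conjecture.

**Theorem 3:** The maximum of $t(\alpha)$ over systems in $n$ variables with rows of length two is $n-\Theta(\sqrt{n\log n})$.

We do not determine the constant in Theorem 2 for other ranges of $d$, nor the worst case for rows of unrestricted length.

## B. ELEMENTARY REPLACEMENTS

**Theorem 4:** Each of the following groups of rows has the same zero-one solutions as the single inequality shown.

a) The rows $C+y$, $y\in Y$, where $Y$ is nonempty and disjoint from $C$:

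$$|Y|\,P(C)+P(Y)\ge|Y|. \tag{1}$$

b) The rows $D-x$, $x\in X$, where $\emptyset\ne X\subseteq D$:

$$2P(D\setminus X)+P(X)\ge2. \tag{2}$$

c) Let $D=C+a+b$, with $a,b$ distinct and outside $C$. Let $X\subseteq C$, and let $Y$ be a set of $q\ge0$ elements outside $D$. The rows are $C+a$, $C+b$, all $C+y$ with $y\in Y$, and all $D-x$ with $x\in X$:

$$(3q+2)P(C\setminus X)+(2q+1)P(X)+(q+1)(P_a+P_b)+P(Y)\ge3q+2. \tag{3}$$

**Proof:** The rows in a) require a one in $C$, or ones throughout $Y$. Those in b) require a one in $D\setminus X$, or two ones in $X$. These are the conditions expressed by (1) and (2).

In c), both the rows and (3) are satisfied if $P(C\setminus X)\ge1$ or $P(X)\ge2$. Otherwise there are two cases.

*Case 1.* $P(X)=1$. The rows hold iff $P_a+P_b\ge1$. If this is so, the left side of (3) is at least $3q+2$. If not, it is at most $3q+1$.

*Case 2.* $P(X)=0$. The rows hold iff all variables in $Y+a+b$ equal one. The coefficients of these variables sum to exactly $3q+2$. ∎

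Parts a) and b) are the replacements used in [7]. Part c) shows that one inequality can do the work of both, provided the two sets between $C$ and $D$ are rows. Its instance with coefficients $3,2,2,1$ occurs in Table I of [1].

**Example:** The five rows $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,5\}$, $\{1,3,4\}$, $\{2,3,4\}$ have the P.R.

$$3P_1+3P_2+2P_3+2P_4+P_5\ge5.$$

**Corollary 2:** If all rows of $\alpha$ have length $d$, then $t(\alpha)\le\min\{T(n,d),T(n,n-d)\}\le13M/n$. If $d$ is fixed and all rows have length at most $d$, then $t(\alpha)\le T(n,d)+O(n^{d-2})$.

**Proof:** Use (1) for each $C$ in a family attaining $T(n,d)$. Alternatively, use (2) for each $D$ whose complement lies in a family attaining $T(n,n-d)$. Pikhurko [10] proved that, for all $n\ge d\ge2$,

$$T(n,d)\le \frac{6.239}{d}\binom n{d-1}=\frac{6.239\,M}{n-d+1}.$$

This gives the bound $13M/n$. Rows shorter than $d$ are handled by one inequality (1) for each set $C$ of size at most $d-2$. ∎

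## C. SHORTEST REPLACEMENT (THEORY)

An arbitrary inequality may replace more rows than (3) does. We show that nearly all of its additional rows can be replaced only when certain other rows are present. These conditions fail so often that no arrangement of the inequalities can benefit from them asymptotically.

**Definitions:**

1. A system $\alpha$ is *close to $\mathcal H$* if it has no row shorter than $d-1$ and its family of rows differs from $\mathcal H$ in at most $Me^{-\sqrt n}$ sets. Let $\mathcal V$ be the family of $d$-sets containing a row of such a system. Then $|\mathcal V\triangle\mathcal H|\le nMe^{-\sqrt n}$.

2. An inequality *cuts* $B$ if it is violated by the vector which is zero on $B$ and one elsewhere. It is *valid* for $\alpha$ if every zero-one solution of $\alpha$ satisfies it. Every $d$-set cut by a valid inequality belongs to $\mathcal V$.

3. The *distance* between sets $B,B'$ of equal size is $|B\setminus B'|$. At most $n^{2k}$ sets lie within distance $k$ of a given set.

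4. A *lower string* at a $d$-set $A$ is a sequence $C_1,\dots,C_j$ of distinct $(d-1)$-sets, where $C_1\subset A$ and each later term is at distance one from an earlier term. Its *petals* are the elements $y$ outside $\bigcup C_i$. The *list* of the petal $y$ is $(C_1+y,\dots,C_j+y)$.

5. An *upper string* $D_1,\dots,D_j$ is defined in the same way with $(d+1)$-sets and $D_1\supset A$. Its petals are the elements $x\in\bigcap D_i$, with lists $(D_1-x,\dots,D_j-x)$.

6. A petal is *live* if its whole list lies in $\mathcal H$. Given a collection of lists, a $d$-set is *reached* if it occurs in some list in which all entries before it belong to $\mathcal H$.

7. A *frame of length $K$* consists of a lower and an upper string of length $K$ at the same $A$.

There are at most $n^{3j}$ strings of either kind and of length $j\le n$ at a given $A$. Hence there are at most $Mn^{6K}$ frames of length $K\le n$. Each frame has at most $(n-d+1)+(d+1)=n+2$ lists.

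**Theorem 5:** For every $\eta>0$ there is a $K=K(\eta,p)$ for which the following holds w.h.p. For every $\alpha$ close to $\mathcal H$, all but $o(M)$ of the $d$-sets can be designated *ordinary*, in such a way that each valid inequality cutting an ordinary set has a frame of length $K$ which reaches all but at most $\eta n$ of the $d$-sets it cuts.

**Proof:** Put $r=\lceil\ln^2n\rceil$ and $z=2r^2$. Call a $d$-set $A$ *regular* if it has the following two properties.

(i) Every string at $A$ of length $j\le r$ has fewer than $6np^j+r^2$ live petals.

(ii) Let $Z$ be any set of at most $2z$ elements, and take any linear inequality. If the $d$-sets which it cuts and which agree with $A$ outside $Z$ all lie in $\mathcal H$, then there are fewer than $z^3$ of them.

The lists of distinct petals of a string are disjoint. The number of live petals is therefore binomial, with mean at most $np^j$. It is at least $u=6np^j+r^2$ with probability at most $(enp^j/u)^u\le2^{-r^2}$. Also, there are at most $2^{k^2+1}$ threshold functions of $k$ variables [11]. Thus $A$ fails to be regular with probability at most

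$$2rn^{3r}2^{-r^2}+(n+1)^{2z}\,2^{4z^2+1}p^{z^3}=o(n^{-2r}).$$

Call $B$ ordinary if every $d$-set within distance $r$ of it is regular, and no member of $\mathcal V\triangle\mathcal H$ is within distance $2z$. By Markov's inequality, w.h.p. only $o(M)$ sets fail the first condition. At most $n^{4z+1}Me^{-\sqrt n}=o(M)$ fail the second.

Since $2^nn^{2r}p^{2^r}\to0$, we may also assume the following.

(iii) There is no $d$-set with $r$ disjoint exchanges, each of an element inside it for an element outside it, such that all $2^r$ resulting sets lie in $\mathcal H$.

Now take a valid inequality which cuts an ordinary set $B_0$. The sets it cuts are those with $w(B)>\theta$, where $w(B)$ is the sum of its coefficients on $B$ and $\theta$ is a constant. By a small change of $\theta$ and $w$ we can make all subset weights distinct without changing which sets are cut. Number the variables so that $w_1>\dots>w_n$, and put $A=\{1,\dots,d\}$.

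Exchanging an element of $B_0\setminus A$ for one of $A\setminus B_0$ increases the weight. If $B_0$ were at distance $r$ or more from $A$, then $r$ such exchanges would give $2^r$ cut sets within distance $r$ of $B_0$. These would lie in $\mathcal H$, contrary to (iii). Hence $A$ is regular, and every cut $d$-set within distance $z$ of $A$ lies in $\mathcal H$.

Arrange all $(d-1)$-sets as $C_1,C_2,\dots$ and all $(d+1)$-sets as $D_1,D_2,\dots$, in decreasing order of weight. Each term after the first has a heavier set at distance one, so the initial segments are strings at $A$. Moreover

$$C_j\subseteq\{1,\dots,d+j-2\},\qquad D_j\supseteq\{1,\dots,d+2-j\}, \tag{4}$$

since otherwise single exchanges would produce $j$ heavier sets. In particular the lists of the initial strings of length $j\le r$ lie within distance $r$ of $A$. Weights decrease along a list. So if the last entry of one of these lists is cut, its petal is live.

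Let $B$ be any cut $d$-set.

*Case 1.* $B$ contains an element $y>d+z$. Write $B=C_j+y$, and suppose $j>r$. By (4), every $y'$ with $d+r<y'\le d+z$ is a petal of $C_1,\dots,C_r$. It is live, because $w(C_r+y')>w(B)$. For large $n$ we have $z-r>6np^r+r^2$, which contradicts (i). Therefore $j\le r$, and $y$ is a live petal of $C_1,\dots,C_j$.

*Case 2.* $B$ omits an element $x\le d-z$. Write $B=D_j-x$. If $j>r$, then every $x'$ with $d-z<x'\le d-r$ is a live petal of $D_1,\dots,D_r$, again contradicting (i). Therefore $j\le r$, and $x$ is a live petal of $D_1,\dots,D_j$.

*Case 3.* $B$ agrees with $A$ outside $\{d-z+1,\dots,d+z\}$. By (ii) there are fewer than $z^3$ such sets.

Take the frame $C_1,\dots,C_K$; $D_1,\dots,D_K$. A set from Case 1 or 2 with $j\le K$ is reached, unless its petal fails to be a petal of the full string of length $K$. By (4) this happens for at most $2K^2$ sets. The number of cut sets not reached is thus at most

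$$z^3+2K^2+2\sum_{j=K+1}^{r}(6np^j+r^2)\le\frac{12p^{K+1}}{1-p}\,n+o(n).$$

This is less than $\eta n$ for a suitable $K$. ∎

The next theorem concerns a fixed collection of lists. It is essential that its constant $\gamma$ does not depend on their length.

**Theorem 6:** For $\beta>0$ and $c\ge1$ there is a $\gamma=\gamma(\beta,c,p)>0$ with the following property. Fix at most $cM$ lists, each a sequence of at most $K$ distinct $d$-sets. Suppose that no set occurs in more than $\Lambda$ lists, and that at least $\beta M$ of the $d$-sets are not the first entry of any list. Then, with probability at least

$$1-\exp\left(-2\gamma^2M/(K\Lambda)^2\right),$$

at least $\gamma M$ members of $\mathcal H$ are not reached.

**Proof:** Let $B$ be a set which is not a first entry. Let $j_1,j_2,\dots\ge2$ be its positions in the lists containing it, and put $\lambda(B)=\sum_i p^{j_i-1}$. The sum of $\lambda(B)$ over all such sets is at most $cM/(1-p)$. So at least $\beta M/2$ of them satisfy

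$$\lambda(B)\le\lambda_0:=\frac{2c}{\beta(1-p)}.$$

For each list containing $B$, consider the event that some entry before $B$ is missing from $\mathcal H$. These events are decreasing, and none depends on whether $B\in\mathcal H$. Decreasing events are positively correlated by Harris's inequality [12]. Hence the probability that $B$ lies in $\mathcal H$ and is not reached is at least

$$p\prod_i(1-p^{j_i-1})\ge p(1-p)^{\lambda(B)/p}.$$

Here we used $1-x\ge(1-p)^{x/p}$ for $0\le x\le p$.

The number $N$ of unreached members of $\mathcal H$ therefore has mean at least $2\gamma M$, where $\gamma=\frac14\beta p(1-p)^{\lambda_0/p}$. Changing the membership of one $d$-set changes $N$ by at most $1+\Lambda(K-1)\le K\Lambda$. The bounded differences inequality [13] gives the result. ∎

**Theorem 7:** Fix $0<\varepsilon<1$. Then w.h.p. every system $\alpha$ close to $\mathcal H$ satisfies

a) $t(\alpha)>(1-\varepsilon)M/(n+2)$;

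b) $t(\alpha)>(1-\varepsilon)T(n,d)$, provided $d$ is fixed.

**Proof:** Let $u$ be the right side of the inequality to be proved. In part a) put $c=1$ and $\beta=\varepsilon$.

In part b) put $c=2d$. Choose $\beta>0$ so that, for large $n$ and any family of at most $u$ sets of size $d-1$, at least $\beta M$ of the $d$-sets contain no member of the family. Such a $\beta$ exists by the supersaturation argument of Erdős and Simonovits [14], which we recall.

By averaging, $T(n,d)/\binom n{d-1}$ increases to a limit $\tau>0$. Fix $n_0$ at which this ratio is at least $(1-\varepsilon/2)\tau$. The given family has density at most $(1-\varepsilon)\tau$. By Markov's inequality, a fraction at least $\varepsilon/2$ of the $n_0$-sets contain fewer than $T(n_0,d)$ of its members. Each of these contains a $d$-set with no member inside it. Thus $\beta=\varepsilon/\bigl(2\binom{n_0}d\bigr)$ will serve.

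In both parts $(n+2)u\le cM$ for large $n$. Take $\gamma$ from Theorem 6, then $K$ from Theorem 5 with $\eta=\gamma/(4c)$, and finally $\Lambda=\lceil4cK/\gamma\rceil$.

A *plan* is a set of at most $u$ frames of length $K$. It has at most $cM$ lists. With $u_0=\lceil cM/n\rceil$, the number of plans is at most

$$(eMn^{6K}/u_0)^{u_0}=\exp\bigl(O(M\ln n/n)\bigr)=e^{o(M)}. \tag{5}$$

We prune the lists of each plan by a rule which does not depend on $\mathcal H$.

*Part a).* Delete from all lists every set occurring in more than $\Lambda$ of them. At most $cKM/\Lambda$ sets are affected. There are at most $(1-\varepsilon)M$ lists, so at least $\beta M$ sets are not first entries of the pruned lists.

*Part b).* Discard the lists of the upper strings. They contain at most $uK(d+1)=o(M)$ sets. Call a $(d-1)$-set *crowded* if it occurs in the lower strings of more than $\Lambda$ frames. Delete every entry $C_i+y$ with $C_i$ crowded. This affects at most $nKu/\Lambda\le cKM/\Lambda$ sets, and each $d$-set now occurs in at most $d\Lambda$ lists. All first entries arising from a given frame contain the first uncrowded term of its lower string. By the choice of $\beta$, at least $\beta M$ sets are not first entries.

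Apply Theorem 6, with $d\Lambda$ in place of $\Lambda$ in part b). By (5), w.h.p. every pruned plan leaves at least $\gamma M$ members of $\mathcal H$ unreached.

Pruning affects at most $\gamma M/4+o(M)$ sets. An unaffected set which was reached is still reached afterwards, since its predecessors can only have been removed. Hence w.h.p.

$$\text{every plan leaves at least }\gamma M/2\text{ members of }\mathcal H\text{ unreached.} \tag{6}$$

Suppose now that $\alpha$ is close to $\mathcal H$ and has the same solutions as a system of at most $u$ inequalities. Every ordinary member of $\mathcal H$ lies in $\mathcal V$, and so is cut by one of them. Take the frames supplied by Theorem 5 for the inequalities which cut an ordinary set. They form a plan leaving at most

$$\eta nu+o(M)\le\gamma M/4+o(M)$$

members of $\mathcal H$ unreached. This contradicts (6). ∎

Theorem 7 and Corollary 2 prove parts a) and c) of Theorem 2. Since $T(n,d)$ has order $n^{d-1}$ for fixed $d$, they also prove Corollary 1.

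## D. SHORTEST REPLACEMENT (SYNTHESIS)

A *covering code* of length $k$ is a set of zero-one words such that every word of length $k$ differs from one of them in at most one place. Kabatyanskii and Panchenko [15] proved that there are covering codes of size $(1+o(1))2^k/k$ as $k\to\infty$ through all integers. A translate of a covering code, modulo 2, is again a covering code.

**Synthesis Algorithm:** Let $\alpha$, $d$ and a positive integer $g<n/2$ be given. Call $\{1,2\},\dots,\{2g-1,2g\}$ the *marked pairs*. The *tail* of a set is its indicator word on the remaining $n-2g$ elements.

1. Form a bipartite graph on all $(d-1)$-sets and all $(d+1)$-sets. Join $C$ to $C+a+b$ whenever $\{a,b\}$ is a marked pair disjoint from $C$, and both $C+a$ and $C+b$ are rows.

2. Find a maximum matching. Its edges and the unmatched vertices are called *blocks*. The sets in a block have the same tail.

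3. Take a smallest covering code of length $n-2g$. Translate it so that it contains the tails of as few blocks as possible, and select those blocks.

4. For each selected block, collect the rows of length $d$ which contain its $(d-1)$-set or lie in its $(d+1)$-set. If there are any, write the corresponding inequality (1), (2) or (3).

5. Retain the rows whose length is not $d$.

To verify the algorithm, let $B$ be a row of length $d$. If its tail is not in the code, changing one element of the tail puts it there. If its tail is in the code, add or remove the element 1. In either case we obtain a set of size $d\pm1$ in a selected block, and $B$ is collected in step 4. By Theorem 4 the output has the same zero-one solutions as $\alpha$. Its coefficients are integers between $0$ and $3n$.

**Theorem 8:** Let $d/n\to1/2$. For a suitable $g=g(n)$, w.h.p. the algorithm produces at most $(1+o(1))M/n$ inequalities for every $\alpha$ close to $\mathcal H$.

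**Proof:** First fix $g$, and form the graph of step 1 with $\mathcal H$ as the rows. Each side has $(1+o(1))M$ vertices. The degree of a uniformly chosen vertex of either side converges in distribution to a binomial variable with $g$ trials and success probability $p^2/4$. Put $\mu=gp^2/4$.

The expected number of edges is $(\mu+o(1))M$. The expected positive part of the excess of a degree over $\mu$ is at most $\frac12\sqrt\mu+o(1)$. So all degrees can be brought down to at most $\lceil\mu\rceil$ by deleting, on average, at most $(\sqrt\mu+o(1))M$ edges.

By König's edge-colouring theorem, the remaining graph is a union of $\lceil\mu\rceil$ matchings. The maximum matching therefore has expected size at least

$$\frac{\mu-\sqrt\mu-o(1)}{\mu+1}\,M.$$

Now let $g\to\infty$ sufficiently slowly, with $g\le\ln n$. The expected size becomes $(1-o(1))M$. As the size never exceeds $(1+o(1))M$, it is $(1-o(1))M$ w.h.p. Passing from $\mathcal H$ to the rows of $\alpha$ destroys at most $gMe^{-\sqrt n}$ edges. Hence there are $(1+o(1))M$ blocks.

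A random translate of the code contains any given tail with probability $(1+o(1))/n$. Thus step 3 selects at most $(1+o(1))M/n$ blocks. Step 5 adds at most $Me^{-\sqrt n}=o(M/n)$ inequalities. ∎

This completes Theorem 2.

To pass to all reduced systems we use Korshunov's description of typical monotone Boolean functions [16]. A weakened form of it reads as follows. For almost all antichains of rows there is a $d\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ such that

a) no row is shorter than $d-1$, and every $(d+2)$-set contains a row;

b) the family $\mathcal X$ of rows of length $d-1$, and the family $\mathcal Y$ of $(d+1)$-sets containing no row, each have at most $2^{2n/3}$ members.

In particular, almost all antichains are reduced systems.

**Proof of Theorem 1:** Group the systems satisfying a) and b) into classes according to $(d,\mathcal X,\mathcal Y)$. A system belongs to at most two classes. It therefore suffices to show that the proportion of exceptions in a class tends to zero uniformly.

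Fix a nonempty class. Let $\mathcal F$ consist of the $d$-sets which contain a member of $\mathcal X$ or lie in a member of $\mathcal Y$. None of these is a row, and $|\mathcal F|\le2n2^{2n/3}$. Any family of the other $d$-sets can serve as the rows of length $d$, and it determines exactly one system in the class. A uniformly chosen system $\alpha$ in the class is therefore obtained by taking these rows to be $\mathcal H\setminus\mathcal F$, with $p=1/2$.

A row of length $d+1$ either contains a member of $\mathcal F$ or contains no member of $\mathcal H$. The expected number of $(d+1)$-sets of the latter kind is at most $2^{n-d-1}\le2^{n/2}$. A row of length $d+2$ contains a member of $\mathcal Y$, and there are no longer rows.

Hence w.h.p., uniformly over the classes, the rows of $\alpha$ differ from $\mathcal H$ in $O(n^22^{2n/3})$ sets. So $\alpha$ is close to $\mathcal H$. Since $M=M_n$, Theorems 7 and 8 give the result. ∎

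## E. ROWS OF LENGTH TWO

The rows are now the edges of a graph $G$ on $n$ vertices. We use two facts due to Chvátal and Hammer [2].

1. A graph built by repeatedly adding an isolated vertex, or a vertex joined to all earlier ones, needs at most one inequality.

2. For a triangle-free graph, $t$ equals $n$ minus the independence number.

Kim [9] proved that there are triangle-free graphs with independence number $O(\sqrt{n\log n})$. By fact 2 this gives the lower bound on the maximum in Theorem 3. It remains to prove the upper bound for an arbitrary graph.

**Definition:** A set $S$ of vertices is *dispensable* if some of the vertices $w\notin S$ can each be given one neighbour $\phi(w)\in S$, in such a way that every edge inside $S$ joins some $\phi(w)$ to another neighbour of that $w$.

If $S$ is dispensable, then $t\le n-|S|$. Indeed, for each $w\notin S$ take the edges at $w$, together with the edges from $\phi(w)$, if it is defined, to the neighbours of $w$. By fact 1 each such group needs at most one inequality, and the groups include every edge.

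**Proof of Theorem 3:** We find a dispensable set of size $\Omega(s)$, where $s=\lceil\sqrt{n\ln n}\rceil$. Independent sets are dispensable, so we may assume that they all have fewer than $s$ vertices.

*Case 1. The average degree is at least $n^{0.94}$.*

We use dependent random choice [17]. The common neighbourhood of seven independently chosen random vertices has expected size at least $n^{0.58}$, by convexity. The expected number of pairs in it having fewer than $n^{0.7}$ common neighbours is at most $n^2n^{-2.1}<1$. Deleting a vertex from each such pair shows that there is a set $S$ of $s$ vertices in which every pair has at least $n^{0.7}$ common neighbours.

Let each $w\notin S$ choose $\phi(w)$ uniformly from $S$, discarding the choice if it is not a neighbour. A given edge inside $S$ is missed with probability at most $(1-1/s)^{n^{0.7}-s}=o(n^{-2})$. Hence $S$ is dispensable.

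*Case 2. The average degree is less than $n^{0.94}$.*

We allot edges to common neighbours of their ends, called their *owners*, in two rounds. The edges left over will form a triangle-free graph on a constant fraction of the vertices.

*First round.* Put $h=\lceil n^{0.01}\rceil$. Call a vertex *full* once it owns $Q_1=\lceil4hn^{0.94}\rceil$ edges. Go through the edges, and allot each to $h$ common neighbours which are not yet full, if that many exist. At most $n/4$ vertices become full.

By Chernoff's bound [12], a random half $V_1$ of the vertices has w.h.p. the following two properties. It contains at least $h/3$ owners of every allotted edge. The set $W_2$ of vertices which are neither full nor in $V_1$ has size at least $n/3$. Fix such a $V_1$.

Let $E_2$ be the set of unallotted edges inside $W_2$. The ends of each have fewer than $h$ common neighbours in $W_2$. The $E_2$-neighbours of any vertex therefore induce a subgraph of $G$ with degrees below $h$. Since independent sets have size below $s$, all degrees in $E_2$ are below $hs$.

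*Second round.* Go through $E_2$. Allot each edge, if possible, to one common neighbour in $W_2$ which has received fewer than $Q_2=6hs$ edges in this round. At most $n/12$ vertices reach this limit. Let $W_3$ be the rest of $W_2$, so that $|W_3|\ge n/4$.

Let $E_3$ consist of the edges inside $W_3$ allotted in neither round. Their ends have no common neighbour in $W_3$. Thus $E_3$ is triangle-free. The $E_3$-neighbours of a vertex are independent in $G$, so all degrees in $E_3$ are below $s$.

*Sampling.* Put each vertex of $W_3$ into $S_0$ independently with probability $\sigma=n^{-0.49}$. Then w.h.p. the following hold.

a) $|S_0|\ge\sigma n/5$, and all $E_3$-degrees inside $S_0$ are at most $2\sigma s$. This follows from Chernoff's bound.

b) No vertex owns 40 disjoint first-round edges inside $S_0$. The probability of failure is at most $n(Q_1\sigma^2)^{40}=O(n^{-0.2})$.

c) $S_0$ contains only $o(\sigma n)$ configurations of the following kinds: a second-round edge together with its owner; two disjoint second-round edges with the same owner; a triangle of second-round edges with the same owner. Indeed, a graph with $Q_2$ edges has at most $Q_2^{3/2}$ triangles, and $Q_2=O(n^{0.52})$. So the expected number of configurations is at most

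$$n\bigl(Q_2\sigma^3+Q_2^2\sigma^4+Q_2^{3/2}\sigma^3\bigr)=O(n^{0.31}).$$

Delete one vertex from each configuration in c). At least $\sigma n/6$ vertices remain.

Ajtai, Komlós and Szemerédi [18] proved that a triangle-free graph with $N$ vertices and degrees at most $\Delta$, where $\Delta\ge2$, has an independent set of size $\Omega(N\ln\Delta/\Delta)$. Apply this to $E_3$ on the remaining vertices, with $\Delta=2\sigma s\ge n^{0.01}$. We obtain a set $S$ which contains no edge of $E_3$ and has size

$$\Omega(n\ln n/s)=\Omega(s).$$

It remains to show that $S$ is dispensable. Every edge inside $S$ was allotted in one of the two rounds.

Let $w$ own a second-round edge inside $S$. Because of the deletions, $w\notin S$, and its second-round edges inside $S$ form a star. Let $\phi(w)$ be the centre of that star. This accounts for all second-round edges, using only vertices of $W_2$.

The set $V_1$ is disjoint from $W_2$. By b), the first-round edges inside $S$ owned by a vertex $w\in V_1$ are all met by at most 80 of their ends, namely those of a maximal matching. If there are any such edges, choose $\phi(w)$ uniformly among these ends, independently for different $w$. A given first-round edge inside $S$ is missed with probability at most $(79/80)^{h/3}=o(n^{-2})$. Some choice therefore misses none, and $S$ is dispensable. ∎
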